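# Splitting space and time in the dual of an inf-convolution BV model: the exponent 2 is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the dual variable of the space-time BV model of Bergounioux and Papoutsellis is the sum of a spatial and a temporal subgradient. In space dimension $d\ge2$ we construct a Lipschitz image sequence with a bounded subgradient whose two parts cannot be chosen in $L^r$ for any $r>2$. A square integrable subgradient always has square integrable parts. For $d\ge2$ and $1<p<\infty$, we show that the sum rule for the spatial and temporal variations holds in $L^p$ if and only if $p\ge2$. In every dimension, the best constant in the associated estimate is infinite for $1<p<2$ and of order $p$ for $p\ge2$.

**Key words.** total variation, inf-convolution, subdifferential sum rule, calibration, image sequences

**AMS subject classifications.** 49N15, 49N60, 49Q20, 68U10

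## 1. Introduction

In this paper we determine how far the duality analysis of Bergounioux and Papoutsellis [5] extends when space and time are given separate multipliers. Let $Q=(0,T)\times\Omega$, where $\Omega\subset\mathbb R^d$ is bounded, open, connected and smooth. Their model, which builds on Holler and Kunisch [15], recovers an image sequence from $g\in L^\infty(Q)$ by solving

$$\inf_{u,v\in BV(Q)}\ F_\lambda(u-v)+F_\mu(v)+\frac1q\|\mathcal Au-g\|_{L^q}^q.\tag{1.1}$$

The terms are as follows.

- The operator $\mathcal A$ is linear and bounded from $L^p(Q)$ to $L^q(Q)$. We take $1<q<\infty$ and do not discuss the Kullback–Leibler fidelity.
- The weights $\lambda=(\lambda_1,\lambda_2)$ and $\mu=(\mu_1,\mu_2)$ are, throughout, pairs of positive Lipschitz functions on $[0,T]$.
- The functional $F_\lambda=\Phi_\lambda+\Psi_\lambda$ is the sum of
$$\Phi_\lambda(u)=\int_0^T\lambda_1(t)\,TV_x[u](t)\,dt,\qquad \Psi_\lambda(u)=\int_\Omega TV_t[\lambda_2u](x)\,dx .$$

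We always write $r$ for the conjugate exponent of $p$. For $1<p<(d+1)/d$, the conjugates of $\Phi_\lambda$, $\Psi_\lambda$ and $F_\lambda$ are identified in [5] with the indicator functions of closed subsets $\lambda_1\overline{\mathcal K_x}$, $\lambda_2\overline{\mathcal K_t}$ and $\overline{\mathcal K_\lambda}$ of $L^r(Q)$. The proof of [5, Corollary 4.2] passes through the stronger identity

$$\overline{\mathcal K_\lambda}=\lambda_1\overline{\mathcal K_x}+\lambda_2\overline{\mathcal K_t},\tag{1.2}$$

which is equivalent to the sum rule $\partial F_\lambda=\partial\Phi_\lambda+\partial\Psi_\lambda$ on $L^p(Q)$. This identity says that the dual variable has a spatial part and a temporal part in $L^r$. These parts are the unknowns of methods that treat the directions separately, such as those in [3]. The classical sum rule does not give (1.2), since neither functional has a point of continuity.

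We prove the following, for all weights.

- For $d\ge2$, a bounded subgradient of $F_\lambda$ may have no splitting in any $L^r$ with $r>2$. Any prescribed Orlicz gain over $L^2$ can be defeated (Theorem 3.1). If $\lambda_1<\mu_1$ somewhere, the example arises from the denoising problem (1.1) with bounded data.
- For $d\ge2$ and $1<p<\infty$, identity (1.2) holds exactly when $p\ge2$ (Corollary 4.1). It therefore fails in the whole range $1<p<(d+1)/d$. The final formula of [5, Corollary 4.2], which contains the closure of the sum, is unaffected.
- For $d\ge1$, the best constant in the splitting estimate is infinite for $1<p<2$ and of order $p$ for $p\ge2$. An integrable dual variable may have no integrable splitting (Theorem 4.1).

The case $p=2$ follows from a classical argument of Brezis [6, Theorem 4.4], and we do not claim it as new. We know of no earlier resolution of (1.2) for $p\ne2$. The nearest results concern derivatives of the stress field for equations of superlinear growth: see Cianchi and Maz'ya [8], Guarnotta and Mosconi [13], and De Filippis, Kuusi and Mingione [10, 11]. There the solution determines the stress. Here it does not, so a counterexample must exclude every dual field. For the isotropic total variation, dual solutions that are not Lipschitz appear in [4].

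The examples are our main contribution. For the matching upper bound we adapt the obstacle decomposition used for Riesz transforms by Ouyang, Spector and Stockdale [17] and developed in [7]. We combine it with a function of Burkholder and an integral formula of Baernstein and Montgomery-Smith [2]; see also [14].

Section 2 removes the weights and shows how a calibration constrains all splittings. Section 3 contains the main example. Section 4 treats the best constant and returns to the optimality conditions.

## 2. Preliminaries

We regard $\Phi_\lambda,\Psi_\lambda,F_\lambda$ as maps from $L^1(Q)$ to $[0,\infty]$, and drop the subscript when $\lambda=(1,1)$. For any one of them, say $G$, put
$$\mathcal C(G)=\Big\{f\in L^1(Q):\ \int_Q fw\le G(w)\ \text{ for all }w\in L^\infty(Q)\Big\}.$$
Truncating $\lambda_2w$ increases neither $\Phi_\lambda(w)$ nor $\Psi_\lambda(w)$. Hence, if $f\in\mathcal C(G)\cap L^r$, the inequality extends to all $w\in L^p$. By homogeneity, the subdifferential in $L^p$ is
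$$\partial G(u)=\Big\{f\in\mathcal C(G)\cap L^r:\ \int_Qfu=G(u)\Big\}.\tag{2.1}$$

**Definition 2.1.** A *splitting* of $f\in\mathcal C(F_\lambda)$ is a pair $(f_1,f_2)\in\mathcal C(\Phi_\lambda)\times\mathcal C(\Psi_\lambda)$ with $f_1+f_2=f$.

The weights can be removed. Set
$$\tau(t)=\int_0^t\frac{\lambda_1}{\lambda_2},\qquad \hat u(\tau(t),x)=\lambda_2(t)u(t,x),\qquad \hat f(\tau(t),x)=\frac{f(t,x)}{\lambda_1(t)}.\tag{2.2}$$
Then $\Phi_\lambda(u)=\Phi(\hat u)$, $\Psi_\lambda(u)=\Psi(\hat u)$ and $\int fu=\int\hat f\hat u$, where the right-hand sides refer to $(0,\tau(T))\times\Omega$. Thus (2.2) maps splittings bijectively to splittings.

We use the slicing identities $\Phi(w)=|D_xw|(Q)$ and $\Psi(w)=|D_tw|(Q)$; compare [1, Section 3.11]. One inequality is Fubini's theorem. The other follows by mollification on interior cylinders, Fatou's lemma and lower semicontinuity.

By the bipolar theorem, for $1<r<\infty$ the set $\mathcal C(F)\cap L^r$ is therefore the $L^r$ closure of
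$$\{\operatorname{div}_xa+\partial_tb:\ a\in C_c^\infty(Q;\mathbb R^d),\ b\in C_c^\infty(Q),\ |a|\le1,\ |b|\le1\}.\tag{2.3}$$
The same holds for $\Phi$ with $b=0$ and for $\Psi$ with $a=0$. With (2.2), the three sets in (1.2) are the intersections of $\mathcal C(F_\lambda)$, $\mathcal C(\Phi_\lambda)$ and $\mathcal C(\Psi_\lambda)$ with $L^r$.

**Lemma 1.** *Let $a,b$ be measurable and compactly supported in $Q$, with $|a|\le1$, $|b|\le1$ and $\operatorname{div}_xa,\ \partial_tb\in L^1$. Then $\operatorname{div}_xa+\partial_tb\in\mathcal C(F)$.*

*Proof.* Mollification gives elements of (2.3) that converge to this function in $L^1$. □

**Lemma 2.** *Let $f\in\mathcal C(F)$ and $u\in L^\infty(Q)$ satisfy $\int fu=F(u)$. Let $(f_1,f_2)$ be any splitting of $f$.*

*(a) We have $\int f_1u=\Phi(u)$ and $\int f_2u=\Psi(u)$.*

*(b) If $u$ is Lipschitz and $\nabla_xu\ne0$ a.e. in an open set $O\subset Q$, then $f_1=-\operatorname{div}_x(\nabla_xu/|\nabla_xu|)$ in $O$.*

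*Proof.* The inequalities $\int f_1u\le\Phi(u)$ and $\int f_2u\le\Psi(u)$ add up to an equality, which proves (a). For $\varphi\in C_c^\infty(O)$, the function
$$\varepsilon\mapsto\Phi(u+\varepsilon\varphi)-\int f_1(u+\varepsilon\varphi)$$
is nonnegative and vanishes at $0$. It is differentiable there by dominated convergence, and this gives (b). □

We write $P(z)=\max(-1,\min(z,1))$ and $\eta_k(z)=\min(1,(k+1-|z|)_+)$. Thus $\eta_k=1$ on $[-k,k]$, and $\eta_k=0$ outside $(-k-1,k+1)$.

## 3. A bounded dual variable with no splitting beyond $L^2$

**Theorem 3.1.** *Let $d\ge2$. Let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Theta(z)/z^2\to\infty$ as $z\to\infty$. For every weight $\lambda$ there are a Lipschitz function $u\ge0$, compactly supported in $Q$, and $f\in L^\infty(Q)\cap\partial F_\lambda(u)$ such that every splitting of $f$ satisfies*
$$\int_Q\Theta(|f_1|)=\int_Q\Theta(|f_2|)=\infty .$$

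*If $\lambda_1(t_0)<\mu_1(t_0)$ for some $t_0\in(0,T)$, we can also arrange that $f\in\mathcal C(F_\mu)$. Then, for every $1<q<\infty$, the pair $(u,0)$ solves (1.1) with $\mathcal A=\mathrm{Id}$ and the bounded datum $g=u+|f|^{1/(q-1)}\operatorname{sign}f$.*

With $\Theta(z)=z^2\log(2+z)$, one example excludes all $r>2$ at once.

The idea is as follows. Each level curve consists of two half-lines joined by an arc of radius $R$. Both half-lines roll on the same circle, one lagging behind the other by a time $2s$. On the arc, the spatial part of the dual variable has size $1/R$ and the temporal part has size $1/s$. We choose $s$ proportional to $R$, so that the two cancel. The radius may then vary from level to level and tend to zero as fast as we wish.

### 3.1. The planar construction

Let $0<\omega\le1/10$. Let $\sigma:\mathbb R\to[0,1]$ be nondecreasing, $1$-Lipschitz, and positive exactly on $(0,\infty)$. Put
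$$R(c)=\omega\sigma(c),\qquad s(c)=\omega R(c),\qquad \psi(m)=\frac{m}{\sqrt{1+m^2}},$$
$$\ell(m,\xi,c)=m\xi-R(c)\sqrt{1+m^2},\qquad I(t,c)=[P(t-s(c)),\,P(t+s(c))],$$
$$h(t,\xi,c)=\max_{m\in I(t,c)}\ell(m,\xi,c).$$

The maximizer $m=m(t,\xi,c)$ is unique, and $\partial_\xi h=m$. For $c\le0$ it equals $P(t)$. For $c>0$,
$$\psi(m)\ \text{ is the projection of }\ \xi/R(c)\ \text{ onto }\ \psi(I(t,c)).\tag{3.1}$$
Since $|m-P(t)|\le s(c)$, the function $m$ is continuous everywhere. It is locally Lipschitz for $c\ne0$.

Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. The level curves are the graphs of
$$\Gamma(t,\xi,c)=c+\zeta(\xi)h(t,\xi,c).$$
For $|\xi|\le2$ we have $|h|<3$ and $|\partial_ch|\le\sqrt2\,\omega+(2+\omega)\omega^2<1/2$. Hence $(t,\xi,c)\mapsto(t,\xi,\Gamma)$ is bi-Lipschitz, with Jacobian between $1/2$ and $3/2$.

The equation $y=\Gamma(t,\xi,c)$ thus defines a Lipschitz function $c=U(t,\xi,y)$. It satisfies $|U-y|<3$, and $U=y$ for $|\xi|\ge2$. Its normalized gradient in $(\xi,y)$ is the continuous field
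$$\nu=\frac{(-\Gamma_\xi,1)}{\sqrt{1+\Gamma_\xi^2}}\bigg|_{c=U}.$$
Let $\nu^0$ be the corresponding field for the graphs $\Gamma^0=c+P(t)\xi\zeta(\xi)$. It is Lipschitz and depends only on $(t,\xi)$.

To define the temporal field, let $\bar c=\bar c(\xi,y)$ be the unique solution of
$$y=\bar c+\max_{|m|\le1}\ell(m,\xi,\bar c).$$
Let $\bar m$ be a maximizer in this formula, and put $D=\{|\xi|<R(\bar c)/\sqrt2\}$. On $D$ we have $|\bar m|<1$ and $\psi(\bar m)=\xi/R(\bar c)$. Off $D$ we have $\bar m=\operatorname{sign}\xi$ whenever $\xi\ne0$. Set
$$\beta(t,\xi,y)=\begin{cases}P\big((t-\bar m)/s(\bar c)\big)&\text{if }(\xi,y)\in D,\\ -\operatorname{sign}\xi&\text{otherwise,}\end{cases}$$
$$Z=\{(t,\xi,y):\ (\xi,y)\in D,\ |t-\bar m|<s(\bar c)\}.$$
Both $U$ and $\beta$ are independent of $t$ on $\{t\ge2\}$ and on $\{t\le-2\}$.

**Lemma 3.** *The distributions $\operatorname{div}\nu$, taken in $(\xi,y)$, and $\partial_t\beta$ are locally integrable functions. Almost everywhere:*

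*(a) $\operatorname{div}\nu=-\omega\,\partial_t\beta=-\mathbf 1_Z/R(U)$ for $|\xi|<1$;*

*(b) $\beta\,\partial_tU=|\partial_tU|$;*

*(c) $|\nu-\nu^0|+|\operatorname{div}\nu+\omega\,\partial_t\beta-\operatorname{div}\nu^0|\le C\omega$, where $C$ depends only on $\zeta$.*

*Moreover, in the coordinates $(t,\xi,c)$ the set $Z$ lies in $\{c>0\}$, and its section at $c$ has area $2\sqrt2\,R(c)s(c)$.*

*Proof.* We first show that, in these coordinates,
$$Z=\{c>0,\ \ \xi/R(c)\in\operatorname{int}\psi(I(t,c))\},\qquad\text{and}\qquad U=\bar c\ \text{ on }Z.\tag{3.2}$$
Both sets lie in $\{|\xi|<1\}$, where $\zeta=1$. At a point of $Z$ we have $\bar m\in\operatorname{int}I(t,\bar c)$, so $y=\Gamma(t,\xi,\bar c)$ and $U=\bar c$. Conversely, at a point of the right-hand set, $m$ maximizes $\ell(\cdot,\xi,c)$ over $\mathbb R$, so $\bar c=c$ and $\bar m=m$. This proves (3.2).

The section of $Z$ at $c$ is therefore
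$$\{|\xi|<R/\sqrt2,\ |t-\psi^{-1}(\xi/R)|<s\},$$
which has the stated area.

Next write $\nu=(-\sin\vartheta,\cos\vartheta)$ with $\tan\vartheta=\Gamma_\xi$. Off the curve $\{U=0\}$, the chain rule gives
$$\operatorname{div}\nu=-\cos\vartheta\ \vartheta_\xi-\vartheta_c\,(\cos\vartheta\ U_\xi+\sin\vartheta\ U_y)=-\partial_\xi\big[\psi(\Gamma_\xi)\big]\Big|_{c=U},\tag{3.3}$$
because $U_\xi=-\Gamma_\xi U_y$.

For $|\xi|<1$ we have $\psi(\Gamma_\xi)=\psi(m)$, which is bounded and monotone in $\xi$. For $|\xi|>1$, the maximizer is locally independent of $\xi$, so $\Gamma_{\xi\xi}=\zeta''h+2\zeta'm$ is bounded. Hence (3.3) is locally integrable. For each $t$, the field $\nu$ is continuous across the smooth curve $\{U=0\}$. So (3.3) is also the distributional divergence.

By definition, $\partial_t\beta=\mathbf 1_Z/s(\bar c)$, and its integral in $t$ is at most $2$. Statement (a) now follows from (3.1), (3.2), (3.3) and $s=\omega R$.

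For (c), we have $|m-P(t)|+|h-P(t)\xi|\le C\omega$ when $|\xi|\le2$. Thus $|\Gamma_\xi-\Gamma^0_\xi|\le C\omega$ everywhere, and $|\Gamma_{\xi\xi}-\Gamma^0_{\xi\xi}|\le C\omega$ for $|\xi|>1$. In that region $\partial_t\beta=0$, so (3.3) gives (c). For $|\xi|<1$ use (a) and $\operatorname{div}\nu^0=0$.

It remains to prove (b). We have $\partial_tU=-\zeta\,\partial_th/\partial_c\Gamma$ a.e. The map $(t,\xi)\mapsto(-t,-\xi)$ preserves $h$ and reverses $\beta$. It therefore suffices to show that $\beta=-1$ wherever $\partial_th>0$ and $\xi\neq0$.

The endpoints of $I$ are nondecreasing in $t$, and $\ell$ is concave in $m$. At such a point, $m$ must be the right endpoint of $I(t,c)$, and
$$t+s(c)\le m<1,\qquad \partial_m\ell(m,\xi,c)=\xi-R(c)\psi(m)>0.\tag{3.4}$$
If $|\xi|\ge1$, this forces $\xi>0$, so $\beta=-1$.

If $|\xi|<1$, then $y=c+\ell(m,\xi,c)$. By (3.4), $m$ does not maximize $\ell(\cdot,\xi,c)$ on $[-1,1]$, so $\bar c<c$. We also have $\bar m>m$, since otherwise
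$$y=\bar c+\ell(\bar m,\xi,\bar c)<c+\ell(\bar m,\xi,c)\le c+\ell(m,\xi,c)=y.$$
Off $D$, this gives $\operatorname{sign}\xi=\bar m=1$. On $D$, monotonicity of $s$ gives $t\le m-s(c)<\bar m-s(\bar c)$. In both cases $\beta=-1$. □

### 3.2. Closing the level sets

Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$ and $\xi=|x'|-3$. We now regard $U$, $\beta$ and $Z$ as defined on $\mathbb R\times\mathbb R^d$. Put
$$K=\{|x'|\le6,\ y=-6\},\qquad V(x)=\operatorname{dist}(x,K)-6,\qquad Y=\{|x'|<6,\ y>-6\}.$$
In $Y$ we have $V=y$. Define $W=U$ in $Y$ and $W=V$ elsewhere. The two definitions agree near the lateral boundary of $Y$. Hence $W$ is locally Lipschitz off $K$, and $|W-V|<3$.

Let $\boldsymbol\nu=\nabla_xW/|\nabla_xW|$. Outside $Y$ it equals $\nabla V$, which is locally Lipschitz off the convex set $K$. In $Y$ it is the rotation of the planar field $\nu=(\nu_1,\nu_2)$, and
$$\operatorname{div}_x\boldsymbol\nu=\operatorname{div}\nu+(d-2)\frac{\nu_1}{|x'|}.\tag{3.5}$$
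The last term is bounded, since $\nu_1=0$ for $|x'|\le1$. Define $\boldsymbol\nu^0$ from $\nu^0$ in the same way.

With $\chi=\eta_4(V_+)$, set
$$u=\eta_3(t)\,(1-P(W)),\qquad a=\eta_4(t)\,\eta_4(V)\,\boldsymbol\nu,\qquad a^0=\eta_4(t)\,\eta_4(V)\,\boldsymbol\nu^0,$$
$$b=\chi\,\big[\eta_2(t)\,\beta+(\eta_4(t)-\eta_2(t))\operatorname{sign}t\big].$$
We have $u=2\eta_3(t)$ where $V\le-4$, and $u=0$ where $V\ge4$. So $u$ is Lipschitz, nonnegative and compactly supported. The fields $a,a^0,b$ are bounded by $1$ and compactly supported. The field $a^0$ is Lipschitz and does not depend on $\omega$ or $\sigma$.

These fields calibrate $u$:
$$a\cdot\nabla_xu=-|\nabla_xu|,\qquad b\,\partial_tu=-|\partial_tu|\qquad\text{a.e.}\tag{3.6}$$
The first identity is immediate. For $|t|<2$, the second is Lemma 3(b). For $2<|t|<3$ we have $\partial_tu=0$. For $3<|t|<4$ we have $t\,\partial_tu\le0$, and $b=\operatorname{sign}t$ on the support of $u$.

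On $Z$ we have $|t|<2$ and $y>-3$, so $a$ and $b$ carry the same cutoff there. Lemma 3(c) and (3.5) therefore give
$$f:=\operatorname{div}_xa+\omega\,\partial_tb=\operatorname{div}_xa^0+e,\qquad\|e\|_{L^\infty}\le C\omega,\tag{3.7}$$
with $C$ independent of $\omega$ and $\sigma$. In particular, $f$ is bounded.

Finally, subtract from each of $a,a^0,b$ its translate by a fixed spatial vector, large enough to make the supports disjoint. We keep the same notation. Relations (3.6) and (3.7) persist, and $e(t,\cdot)$ now has mean zero. All supports lie in $[-5,5]\times B$ for a fixed ball $B$. The Poincaré inequality in $B$ yields, for every bounded $w$,
$$\int fw\le(1+C\omega)\int_{-5}^5TV(w(t,\cdot);B)\,dt.\tag{3.8}$$

### 3.3. Proof of Theorem 3.1

Let $\theta(z)=\inf_{z'\ge z}\Theta(z')/z'^2$. This function is nondecreasing and tends to infinity. Choose a nondecreasing $\sigma_0:(0,1]\to(0,1]$ with $\theta(\sigma_0(c)^{-1/2})\ge1/c$. Put $\sigma(c)=\int_0^{\min(c_+,1)}\sigma_0$. Then $\sigma$ meets the requirements of Section 3.1, and
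$$\theta(\sigma(c)^{-1/2})\ge1/c\qquad(0<c\le1).\tag{3.9}$$

Fix $x_0\in\Omega$ and $t_0\in(0,T)$, with $t_0$ as in the second assertion when it applies. Choose $\delta>0$ so that
$$J=[\tau(t_0)-5\delta,\ \tau(t_0)+5\delta]\subset(0,\tau(T)).$$
For the second assertion, require also that $\lambda_1<\mu_1$ on $\tau^{-1}(J)$. Transport $u,a,b$ by
$$(t,x)\mapsto(\tau(t_0)+\delta t,\ x_0+\omega\delta x),$$
with $\omega$ so small that $x_0+\omega\delta\overline B\subset\Omega$.

Call the transported function $\hat u$. The space-time divergence $\hat f$ of the transported field is $(\omega\delta)^{-1}$ times the transport of (3.7). By Lemma 1 and (3.6),
$$\hat f\in\mathcal C(F)\cap L^\infty,\qquad\int\hat f\hat u=F(\hat u).$$
Inverting (2.2) gives the pair $(u,f)$ of the theorem.

Let $(f_1,f_2)$ be any splitting of $f$. Apply Lemma 2(b) on the image of the open set
$$\{|t|<2,\ x\in Y,\ |\xi|<1,\ 0<U<1\}.$$
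By Lemma 3(a) and (3.5), on that set
$$\omega\delta\,\hat f_1=-\frac{\mathbf 1_Z}{R(U)}+O(1).$$
Since $f$ is bounded, there are $\kappa,c_0>0$ such that $|f_1|,|f_2|\ge\kappa/\sigma(U)$ on the image of $Z\cap\{U<c_0\}$. Reduce $c_0$ so that $\kappa/\sigma\ge\sigma^{-1/2}$ on $(0,c_0)$.

The section of $Z$ at level $c$ has area $2\sqrt2\,\omega^3\sigma(c)^2$, and all Jacobians are bounded below. For $i=1,2$ and some $\kappa'>0$, (3.9) gives
$$\int_Q\Theta(|f_i|)\ \ge\ \kappa'\int_0^{c_0}\sigma(c)^2\,\Theta\Big(\frac{\kappa}{\sigma(c)}\Big)dc\ \ge\ \kappa'\kappa^2\int_0^{c_0}\frac{dc}{c}=\infty .$$

For the second assertion, choose $\omega$ so small that also $(1+C\omega)\lambda_1\le\mu_1$ on $\tau^{-1}(J)$. Then (3.8) becomes
$$\int_Qfw\le(1+C\omega)\int_{\tau^{-1}(J)}\lambda_1\,TV_x[w]\,dt\le F_\mu(w).$$
Hence $f\in\partial F_\lambda(u)\cap\partial F_\mu(0)$. Since $f=|g-u|^{q-2}(g-u)$, convexity of the fidelity shows that $(u,0)$ solves (1.1). □

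**Remark 3.1.** For $d=2$, the last term of (3.5) is absent. The blow-up then occurs inside an open set on which $f=0$, so local smoothness of $f$ does not prevent it.

**Remark 3.2.** Take $\Theta(z)=z^2\log(2+z)$. Let $(f_1^n,f_2^n)\in\mathcal C(\Phi_\lambda)\times\mathcal C(\Psi_\lambda)$ be any sequence with $f_1^n+f_2^n\rightharpoonup f$ in $L^1$. Then $\|f_1^n\|_{L^r}$ and $\|f_2^n\|_{L^r}$ tend to infinity for every $r>2$, since otherwise a weak limit would contradict Theorem 3.1. This applies to every convergent method whose spatial and temporal dual iterates are feasible.

## 4. The best splitting constant

Let $S_\lambda(p)\in[0,\infty]$ be the infimum of the constants $S$ such that every $f\in\mathcal C(F_\lambda)\cap L^r$ has a splitting with
$$\big\|\max(|f_1|,|f_2|)\big\|_{L^r}\le S\,\|f\|_{L^r}.$$

**Theorem 4.1.** *Let $d\ge1$.*

*(i) For $2\le p<\infty$,*
$$\kappa\,p\ \le\ S_\lambda(p)\ \le\ \frac{\max\lambda_1\,\max\lambda_2}{\min\lambda_1\,\min\lambda_2}\cdot\frac p2,$$
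*where $\kappa>0$ depends only on $Q$ and $\lambda$.*

*(ii) For $1<p<2$, we have $S_\lambda(p)=\infty$.*

*(iii) Some $f\in\mathcal C(F_\lambda)$ has no splitting.*

Under (2.2) we have $\int|\hat f|^r=\int|f|^r\lambda_1^{1-r}\lambda_2^{-1}$. It therefore suffices to treat $\lambda=(1,1)$.

### 4.1. Lower bounds

*Proof of the lower bound in (i), and of (iii).* We use a staircase construction in the spirit of Conti, Faraco and Maggi [9], arranged so that every generation is calibrated.

On a rectangle in the $(t,\xi)$ plane, call $(a,b)$ *standard* if $a$ is affine in $\xi$, $b$ is affine in $t$, and each increases from $-1$ to $1$. Start with
$$E_0=(-1,1)\times(3/2,5/2),\qquad(a,b)=\chi\cdot(P(2\xi-4),P(t)).$$
Here $\chi\in C_c^\infty(\mathbb R\times(1,3))$, $0\le\chi\le1$, and $\chi=1$ on $E_0$. This field is standard on $E_0$.

A rectangle with sides $2l$ and $l$ consists of a central square of side $l$ and two rectangles with sides $l$ and $l/2$. Modify its standard field as follows.

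- On the two smaller rectangles, use their standard fields.
- On the square, use its standard field, but reverse the component parallel to the long side of the original rectangle.

The normal components match across the interfaces and are unchanged on the outer boundary. The new field is divergence free on the square.

Repeat this $n$ times. We obtain sets $E_0\supset\dots\supset E_n$, where $E_k$ is a union of $2^k$ parallel rectangles with disjoint closures and sides $2^{1-k}$ and $2^{-k}$. The final field has three properties.

- Its outer normal component is $1$ on each $\partial E_k$.
- Its divergence is $3\cdot2^n$ on $E_n$, which has area $2^{1-n}$, and is zero on $E_0\setminus E_n$.
- For $k<n$, the function $\partial_tb$ is constant on $E_k\setminus E_{k+1}$, with modulus $2^{k+1}$. That set has area $2^{-k}$.

Lift the construction to $\mathbb R\times\mathbb R^d$ by setting $\xi=|x|$ and using the spatial field $a\,x/|x|$. This adds the bounded term $(d-1)a/|x|$ to the divergence. The total divergence $f^n$ thus satisfies
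$$\|f^n\|_{L^r}\le C2^{n/p}\qquad(1\le r\le2).$$
By the first property, $\int_{E_k}f^n=F(\mathbf 1_{E_k})$ and $\int_{E_k}\partial_tb=\Psi(\mathbf 1_{E_k})$.

A fixed dilation and translation place everything inside $Q$, and then $f^n\in\mathcal C(F)$ by Lemma 1. By Lemma 2(a), every splitting has $\int_{E_k}f_2=\int_{E_k}\partial_tb$ for $0\le k\le n$. Taking differences gives
$$\int_{E_0}|f_2|\ge\kappa n.\tag{4.1}$$
The choice $n=\lceil p\rceil$ and Hölder's inequality prove the lower bound in (i).

For (iii), place disjoint copies inside $Q$, with $n=4^i$ in the $i$th copy. Dilate that copy by $\rho_i=\rho\,2^{-i/d}$, with $\rho$ small. The dilation multiplies $L^1$ norms of divergences by $\rho_i^d$. The series of divergences therefore converges in $L^1$ to some $f\in\mathcal C(F)$.

Lemma 2(a) still applies to the sets $E_k$ of each copy. By (4.1), a splitting would satisfy $\|f_2\|_{L^1}\ge\kappa4^i\rho_i^d$ for every $i$, which is impossible. □

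*Proof of (ii).* For $d\ge2$ this follows from Theorem 3.1. For $d=1$ we use a small square saddle, reminiscent of Brothers' example for least gradient functions (see [16]). For $0<s<1$ put
$$a_s=\begin{cases}P(x/s),&|t|<s,\\ \operatorname{sign}t,&|t|\ge s,\end{cases}\qquad b_s=\begin{cases}-P(t/s),&|x|<s,\\ \operatorname{sign}x,&|x|\ge s.\end{cases}$$
Then $\partial_xa_s=-\partial_tb_s=\mathbf 1_{K_s}/s$, where $K_s=(-s,s)^2$. Define
$$a=\eta_2(t)\big[\eta_1(x)a_s+(\eta_2(x)-\eta_1(x))\operatorname{sign}x\big],$$
$$b=\eta_2(x)\big[\eta_1(t)b_s+(\eta_2(t)-\eta_1(t))\operatorname{sign}t\big].$$
The function $f=\partial_xa+\partial_tb$ satisfies $|f|\le4$. Up to a fixed dilation and translation, we may assume that $[-3,3]^2\subset Q$.

In the coordinates $(t,x)$, let
$$E=\big((s,2)\times(-2,s)\big)\cup\big((-2,-s)\times(-s,2)\big).$$
The outer normal component of the field is $1$ on the reduced boundaries of both $E$ and $E\cup K_s$. Lemma 2(a) gives, for every splitting,
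$$\int_{K_s}f_1=\Phi(\mathbf 1_{E\cup K_s})-\Phi(\mathbf 1_E)=4s .$$
Hence $\|f_1\|_{L^r}\ge4s\,(4s^2)^{-1/p}$. For $p<2$ this tends to infinity as $s\to0$. □

### 4.2. The matching upper bound

For $\varepsilon>0$ and scalar or vector $z$, put
$$j(z)=\sqrt{\varepsilon^2+|z|^2}-\varepsilon+\frac\varepsilon2|z|^2 .$$
Define $\Phi^\varepsilon(w)=\int_Qj(\nabla_xw)$, $\Psi^\varepsilon(w)=\int_Qj(\partial_tw)$ and $F^\varepsilon=\Phi^\varepsilon+\Psi^\varepsilon$.

For $u\in H^1(Q)$ and $f\in L^2(Q)$, write $Lu=f$ if $u$ minimizes $F^\varepsilon(w)-\int fw$ on $H^1(Q)$. The Hessian of $j$ is bounded and uniformly positive, so in that case $u\in H^2_{\rm loc}(Q)$ [12, Section 8.3.1]. Thus
$$L_xu=-\operatorname{div}_x\nabla j(\nabla_xu),\qquad L_tu=-\partial_tj'(\partial_tu)$$
are functions with sum $f$. They are local: if $L\tilde u=\tilde f$ as well, then $L_xu=L_x\tilde u$ and $L_tu=L_t\tilde u$ a.e. on $\{u=\tilde u\}$.

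**Lemma 4.** *If $Lu=f$, then $L_xu\in L^2(Q)\cap\partial\Phi^\varepsilon(u)$ and $\int_QL_xu\,L_tu\ge0$.*

*Proof.* We follow Brezis's argument. For $w\in L^2(\Omega)$, let $J_\delta w$ minimize
$$z\mapsto\int_\Omega j(\nabla z)+\frac1{2\delta}|z-w|^2 .$$
Let $\gamma$ be convex with Lipschitz derivative. Test the difference of two Euler equations with $\gamma'(J_\delta w-J_\delta\tilde w)$. Monotonicity of $\nabla j$ and convexity of $\gamma$ give
$$\int_\Omega\gamma(J_\delta w-J_\delta\tilde w)\le\int_\Omega\gamma(w-\tilde w).$$

Put $u_\delta(t)=J_\delta u(t)$. Apply this inequality to $u(t+\eta)$ and $u(t)$ with $\gamma(z)=j(z/\eta)$. Integrate in $t$, use Jensen's inequality on the right, and let $\eta\to0$. We obtain $\Psi^\varepsilon(u_\delta)\le\Psi^\varepsilon(u)$.

Minimality gives $\Phi^\varepsilon(u_\delta)+\frac1{2\delta}\|u_\delta-u\|_{L^2}^2\le\Phi^\varepsilon(u)$. Hence $u_\delta\in H^1(Q)$ and $u_\delta\to u$ in $L^2$. The function $\phi_\delta=(u-u_\delta)/\delta$ belongs to $\partial\Phi^\varepsilon(u_\delta)$, so
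$$\delta\int f\phi_\delta\ \ge\ F^\varepsilon(u)-F^\varepsilon(u_\delta)\ \ge\ \Phi^\varepsilon(u)-\Phi^\varepsilon(u_\delta)\ \ge\ \delta\int\phi_\delta^2 .$$
Thus $\phi_\delta$ is bounded in $L^2$. A weak limit belongs to $\partial\Phi^\varepsilon(u)$ and so equals $L_xu$. In the limit $\int(L_xu)^2\le\int fL_xu$, which is the claim. □

**Lemma 5.** *If $Lu=f$ and $1<r\le2$, then $\|\max(|L_xu|,|L_tu|)\|_{L^r}\le\frac p2\|f\|_{L^r}$.*

*Proof.* For $r=2$ this follows from Lemma 4. Let $r<2$, and put
$$k=L_xu-L_tu,\qquad G=|f|+|k|=2\max(|L_xu|,|L_tu|).$$

For $M>0$, let $\tilde u$ minimize the convex coercive functional $F^\varepsilon(w)+M\|w-u\|_{L^1}$ on $H^1(Q)$. Then $L\tilde u=\tilde f$, where $|\tilde f|\le M$ and $\tilde f=M\operatorname{sign}(u-\tilde u)$ on $E=\{u\ne\tilde u\}$.

Test the difference of the equations for $u$ and $\tilde u$ with $P((u-\tilde u)/\eta)$, and let $\eta\to0$. This gives $\int(f-\tilde f)\operatorname{sign}(u-\tilde u)\ge0$, and hence
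$$M|E|\le\int_E|f|.\tag{4.2}$$
Lemma 4 gives $\|L_x\tilde u-L_t\tilde u\|_{L^2}\le\|\tilde f\|_{L^2}$. By locality,
$$\int_{Q\setminus E}(k^2-f^2)\le M^2|E|,\qquad |f|\le M\ \text{ a.e. on }Q\setminus E.\tag{4.3}$$

Burkholder's function is
$$\Lambda_M=\begin{cases}k^2-f^2,&G\le M,\\ M^2-2M|f|,&G>M.\end{cases}$$
It is at most $M^2-2M|f|$ everywhere, and at most $k^2-f^2$ where $|f|\le M$. Use the first bound on $E$ and the second off $E$. By (4.2) and (4.3), $\int_Q\Lambda_M\le0$.

Direct integration gives
$$\int_0^\infty M^{r-3}\Lambda_M\,dM=\frac{G^r}{r}-\frac{2|f|G^{r-1}}{r-1}+\frac{(G-2|f|)G^{r-1}}{2-r}=\frac{2\,G^{r-1}(G-p|f|)}{r(2-r)}.$$
The same integral with $|\Lambda_M|$ is at most $C_rG^r$, so Fubini's theorem applies. We get $\int G^r\le p\int G^{r-1}|f|$, and Hölder's inequality finishes the proof. □

*Proof of the upper bound in Theorem 4.1(i).* First let $f\in\mathcal C(F)\cap L^2$. Testing with constants shows that $\int f=0$, so $Lu_\varepsilon=f$ has a solution for each $\varepsilon$. It satisfies
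$$F(u_\varepsilon)-2\varepsilon|Q|+\frac\varepsilon2\|\nabla_{t,x}u_\varepsilon\|_{L^2}^2\le F^\varepsilon(u_\varepsilon)\le\int fu_\varepsilon\le F(u_\varepsilon).$$
Hence $\|\nabla_{t,x}u_\varepsilon\|_{L^2}^2\le4|Q|$.

By Lemma 4, a subsequence of $(L_xu_\varepsilon,L_tu_\varepsilon)$ converges weakly in $L^2$ to a pair $(f_1,f_2)$ with sum $f$. The estimate of Lemma 5 passes to the limit by convexity.

Let $\varphi\in H^1(Q)$. By Lemma 4 and the equation,
$$\int\varphi\,L_xu_\varepsilon=\int\nabla j(\nabla_xu_\varepsilon)\cdot\nabla_x\varphi,\qquad\int\varphi\,L_tu_\varepsilon=\int j'(\partial_tu_\varepsilon)\,\partial_t\varphi .$$
Since $|\nabla j(z)|\le1+\varepsilon|z|$, we obtain $\int f_1\varphi\le\Phi(\varphi)$ and $\int f_2\varphi\le\Psi(\varphi)$.

Take $\varphi=\alpha(t)w(x)$, with $\alpha\ge0$ smooth and $w$ in a countable dense subset of $H^1(\Omega)$. For a.e. $t$ it follows that $\int_\Omega f_1(t,\cdot)\,w\le TV(w;\Omega)$ for all $w\in H^1(\Omega)$. Strict approximation and truncation extend this to bounded $w\in BV(\Omega)$. Integrating in $t$ gives $f_1\in\mathcal C(\Phi)$. Exchanging the variables gives $f_2\in\mathcal C(\Psi)$.

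A general $f\in\mathcal C(F)\cap L^r$ is an $L^r$ limit of elements of (2.3). The splittings just constructed for these elements are bounded in $L^r$. A weak limit is a splitting of $f$ with the required bound. □

### 4.3. Optimality conditions

**Corollary 4.1.** *Let $d\ge2$ and $1<p<\infty$. Identity (1.2), and the sum rule $\partial F_\lambda=\partial\Phi_\lambda+\partial\Psi_\lambda$ on $L^p(Q)$, hold if and only if $p\ge2$.*

*Proof.* Identity (1.2) is the sum rule at $u=0$. By (2.1) and the argument of Lemma 2(a), it implies the sum rule at every $u$. It holds for $p\ge2$ by Theorem 4.1 and fails for $p<2$ by Theorem 3.1. □

**Corollary 4.2.** *Let $d\ge1$, $1<p<(d+1)/d$ and $1<q<\infty$. For $u,v\in BV(Q)$ put*
$$f=\mathcal A^*\big(|g-\mathcal Au|^{q-2}(g-\mathcal Au)\big).$$
*Then $(u,v)$ solves (1.1) if and only if $f$ has a square integrable splitting for each of $\lambda$ and $\mu$, and*
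$$\int_Qfu=F_\lambda(u-v)+F_\mu(v).$$
*If $d\ge2$ and $\lambda_1\not\equiv\mu_1$, the exponent $2$ cannot be increased, even for $\mathcal A=\mathrm{Id}$, $q=p$ and bounded $g$.*

*Proof.* The fidelity is continuous and differentiable on $L^p$. In the variables $(u-v,v)$, optimality therefore means that $f\in\partial F_\lambda(u-v)\cap\partial F_\mu(v)$. By (2.1), this is the displayed equality together with $f\in\mathcal C(F_\lambda)\cap\mathcal C(F_\mu)$. Since $f\in L^r\subset L^2$, Theorem 4.1 with exponent $2$ supplies the splittings. The last assertion is Theorem 3.1, after exchanging $\lambda$ and $\mu$ if necessary. □

## 5. Conclusion

For the $L^q$ fidelities considered here, the optimality conditions of [5] can be written with separate spatial and temporal multipliers in $L^2$. For $d\ge2$ and $\lambda_1\not\equiv\mu_1$, no higher exponent is available, even when the data and the residual are bounded and the solution is Lipschitz.

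Three questions remain open here.

- For $d=1$ and $p<2$ we disprove the estimate, but we do not decide identity (1.2) itself.
- For $p>2$ the best constant is determined only up to a factor independent of $p$.
- The dual variable in Theorem 3.1 is bounded, and we do not know whether it can be made smooth on all of $Q$.
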